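\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}

\title{A Sharp Damping Threshold for the Dimension-Uniform\\ Discretization of Preconditioned Annealed Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In continuous time, preconditioned annealed Langevin dynamics can sample Gaussian mixtures uniformly in dimension with no condition on the component means. Baldassari, Garnier, S\o lna and de Hoop obtained a dimension-uniform bound for its exact-linear-part (ELP) discretization, assuming that the preconditioner is damped against the means. We show that such damping is necessary, although the scheme is linearly stable for every preconditioner, and we find the sharp exponent. We construct a countable mixture of mutually equivalent Gaussians with a common covariance on which, if the damping is too weak, refining the uniform time mesh drives the dimension-uniform total variation error to one. Even the first coordinate ends in a mode of arbitrarily small weight. The cause is a ratchet: in stiff coordinates the scheme carries a spurious current that pumps mass into rare components. We complement this with an upper bound that replaces the eleven known summability conditions by two and allows non-diagonal component covariances. For power-law spectra the two results meet. They also give targets on which ELP with uniform steps fails for every diagonal preconditioner. Under a fourth-moment bound on the means, they show that the worst-case number of uniform steps for Kullback--Leibler accuracy $\varepsilon$ is $\varepsilon^{-3}$ up to logarithms.
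\end{abstract}

\section{Introduction}

A sampler for a measure on a function space involves two approximations, a truncation to $d$ coordinates and a time mesh. One would like to choose the mesh once and use it for every $d$. For annealed Langevin dynamics (ALD), which follows the scores of less and less smoothed versions of the target, the main design variable is the preconditioner, which sets the speed of each coordinate.

For Gaussian mixtures, \cite{ct} proved that continuous-time ALD is accurate uniformly in $d$ as soon as the preconditioner is large enough. The condition averages over the components and does not involve their means. The discretization analysis of \cite{disc} then considered the exact-linear-part (ELP) scheme, an exponential integrator. For horizon $T$ and step $h$, it gives a Kullback--Leibler (KL) bound of order $T^{-1}+(1+T^2)h$, provided eleven series converge. These series involve suprema over the components, and several of them require the preconditioner to be \emph{small} at high frequencies. This led to the design rule $\gamma_j\asymp\lambda_j^{2/3}$ relating the preconditioning and smoothing spectra, derived there for means supported on finitely many coordinates.

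The damping conditions come from a path-space estimate, and there is reason to suspect that they are artifacts of it. ELP integrates the linear drift exactly, and for a centered Gaussian target a larger preconditioner only helps. This leads to our question.

\begin{center}
\emph{Does ELP need a damped preconditioner at all, and if so, how much damping?}
\end{center}

In Section~\ref{sec:neg} we show that it does. Our target is a countable mixture with a common covariance and finitely supported means, and one component carries almost all of the mass. With exact scores and exact initialization, an insufficiently damped ELP scheme leaves that component and stays away from it (Theorem~\ref{thm:neg}). The error tends to its maximal value as the mesh is refined, and the failure is visible in the first coordinate alone.

In Section~\ref{sec:pos} we show that this obstruction has the right size. Apart from the annealing condition, one weight-averaged damping condition suffices (Theorem~\ref{thm:pos}). This contains the main theorem of \cite{disc} and improves its factor $T^2$ to $T$. Together, the two theorems give the critical damping exponent for power-law spectra and show when the range of admissible preconditioners becomes empty (Propositions~\ref{prop:power} and~\ref{prop:empty}). A one-dimensional version of the example shows that the new rate is optimal, up to logarithms, over moment classes (Theorem~\ref{thm:rate}).

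\paragraph{Related Work.}
The closest work is \cite{disc}, whose setting and scheme we adopt. Its negative results concern Euler--Maruyama and rest on linear instability; for ELP it gives sufficient conditions only. Other analyses of discretized ALD \cite{guo,habring,nitanda} give upper bounds in finite dimensions. For parabolic SPDEs with a regular nonlinearity, exponential integrators are known to converge in total variation \cite{brehier}. Lower bounds for Langevin schemes are often obtained from Gaussian targets, as in \cite{perbost}, or from superlinear drifts \cite{roberts,hjk}. In our example the linear part is integrated exactly and each coordinate of the remainder is bounded. The query lower bounds of \cite{xun} apply to all algorithms but use inexact scores.

Discretization is known to destroy the reversibility of a diffusion \cite{kpr}, and irreversible motion in an asymmetric periodic landscape is known to produce a current, the ratchet effect \cite{reimann}. We compute this current for ELP and build a Gaussian mixture around it. Our upper bound follows the Girsanov comparison of \cite{guo,disc}. It also borrows from the analysis of diffusion models the idea of controlling a frozen score through a martingale \cite{benton,conforti}.

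\section{Background}\label{sec:background}

\paragraph{Targets and Annealing Path.}
Let $\Sigma$, $C$ and $\Gamma$ be diagonal in an orthonormal basis of a separable Hilbert space $H$, with positive eigenvalues $\sigma_j$, $\lambda_j$ and $\gamma_j$, where $\sum_j(\sigma_j+\lambda_j)<\infty$. Let $M$ be a random element of $H$. A superscript $d$ denotes truncation to the first $d$ coordinates. For $t\in[0,T]$, set
\[
b_{t,j}:=\sigma_j+\Big(1-\frac tT\Big)\lambda_j,\qquad B_t:=\operatorname{Diag}(b_{t,j}),\qquad
\rho_t^d:=\Law(M^d)*\cN(0,B_t^d).
\]
The target is $\rho_\star^d:=\rho_T^d$. If $M=m_i$ with probability $w_i$, it is the truncation of $\sum_iw_i\cN(m_i,\Sigma)$. A mixture with covariances $\Sigma_i\succeq\Sigma$, diagonal or not, is obtained by drawing $M$ from $\sum_iw_i\cN(m_i,\Sigma_i-\Sigma)$. With $\sigma_j=\inf_i(\Sigma_i)_{jj}$, this covers every target of \cite{disc}.

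\paragraph{The ELP Scheme.}
Let $\widehat m_t^d(x)$ be the posterior mean of $M^d$, given that its sum with independent $\cN(0,B^d_t)$ noise equals $x$. Then $\nabla\log\rho_t^d(x)=(B_t^d)^{-1}(\widehat m_t^d(x)-x)$. ALD is the diffusion with drift $\Gamma^d\nabla\log\rho_t^d$ and noise $\sqrt{2\Gamma^d}\,dW_t$, started from $\rho_0^d$. On a mesh $0=t_0<\dots<t_N=T$ with largest step $h$, the ELP scheme of \cite{disc} starts from $Y_0^d\sim\rho_0^d$ and solves exactly
\begin{equation}\label{eq:elp}
dY_t^d=-\Gamma^d(B_t^d)^{-1}Y_t^d\,dt+\Gamma^d(B^d_{t_n})^{-1}\widehat m^d_{t_n}(Y^d_{t_n})\,dt+\sqrt{2\Gamma^d}\,dW_t,
\qquad t\in[t_n,t_{n+1}).
\end{equation}
We use the notation
\[
r_j:=\frac{\lambda_j}{\sigma_j},\qquad g_j:=\frac{\gamma_j}{\sigma_j},\qquad
\cA:=\sum_{j\ge1}\frac{\lambda_j^2}{\gamma_j\sigma_j},\qquad
V:=\sum_{j\ge1}\frac{\gamma_jM_j^2}{\sigma_j^2}.
\]
Here $g_j$ is the relaxation rate of coordinate $j$. For finite or countable mixtures with common covariance $\Sigma$, the KL error of continuous-time ALD is at most $\cA/(16T)$ for every $d$ \cite[Theorem 3.1]{ct}.

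\begin{definition}
ELP is \emph{uniformly consistent} for a target if, on the uniform meshes $t_n=nT/N$,
\[
\lim_{T\to\infty}\limsup_{N\to\infty}\ \sup_{d\ge1}\KL\big(\rho_\star^d\,\|\,\Law(Y_T^d)\big)=0.
\]
For $p>1$, we write $\mathcal M_p$ for the class of finite or countable mixtures $\sum_iw_i\cN(m_i,\Sigma)$ with $\sum_iw_im_{ij}^2=O(\sigma_jj^{-p})$ as $j\to\infty$.
\end{definition}

For a target in $\mathcal M_p$, every component is equivalent to $\cN(0,\Sigma)$ by the Cameron--Martin theorem. By convexity, the target has finite relative entropy with respect to $\cN(0,\Sigma)$.

\section{High-Frequency Trapping in the ELP Discretization}\label{sec:neg}

Let $I_\ell:=\{j:2^\ell\le j<2^{\ell+1}\}$. Given $p>1$, we consider preconditioners with the following property:
\begin{equation}\label{eq:stiff}
\text{for some $q>p-1$ and all large $\ell$, at least half of the $j\in I_\ell$ satisfy $g_j\ge2^{q\ell}$.}
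\end{equation}
It holds, for instance, when $\gamma_j/\sigma_j\gtrsim j^{q}$ for some $q>p-1$. The next theorem is proved in Appendix~\ref{app:neg}.

\begin{theorem}\label{thm:neg}
Assume $\sup_jr_j<\infty$, and fix $p>1$, $\delta\in(0,1)$ and $m_\circ\in\R$. There is a target in $\mathcal M_p$, each of whose means is finitely supported, with
\[
\PP(M\ne0)\le\delta,\qquad M_1=m_\circ\one_{\{M\neq0\}},
\]
such that the following holds for every preconditioner satisfying \eqref{eq:stiff} and every $T_0>0$. On the uniform mesh with $N\to\infty$ steps, uniformly over $T\ge T_0$ and $d\ge N^{1/(p-1)}$,
\begin{enumerate}
\item[(i)] $\TV\big(\rho_\star^d,\Law(Y_T^d)\big)\to1$, and hence $\KL\big(\rho_\star^d\,\|\,\Law(Y_T^d)\big)\to\infty$;
\item[(ii)] $\E|Y^d_{T,1}-\widetilde X_T|\to0$, where $\widetilde X_0=Y^d_{0,1}$ and
\[
d\widetilde X_t=-\frac{\gamma_1}{b_{t,1}}(\widetilde X_t-m_\circ)\,dt+\sqrt{2\gamma_1}\,dW_{t,1}.
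\]
\end{enumerate}
\end{theorem}

The first marginal of this target is $(1-\delta')\cN(0,\sigma_1)+\delta'\cN(m_\circ,\sigma_1)$ with $\delta'\le\delta$. The process $\widetilde X$ follows the ALD equation of the rare mode alone, and $\widetilde X_T$ tends in law to $\cN(m_\circ,\sigma_1)$ as $T\to\infty$. Thus slow annealing on a fine mesh returns the wrong mode, even when $\cA<\infty$ and continuous-time ALD is accurate for all $d$.

\paragraph{The Ratchet Mechanism.}
Consider a coordinate with $g_jh\gg1$, rescaled so that its noise variance is $\tau\le1$. An ELP step is then close to
\begin{equation}\label{eq:stiffstep}
z\longmapsto z+\beta(z)+\sqrt\tau\,\xi,\qquad \beta=\tau(\log\rho)',\qquad \xi\sim\cN(0,1),
\end{equation}
where $\rho$ is the current density. This map does not depend on $h$. When $\rho$ is periodic, Langevin dynamics has no net velocity, but the chain \eqref{eq:stiffstep} can have one. For $\beta(z)=x\cos z+y\cos2z$ with small amplitudes, its leading term is
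\[
-\frac{x^2y}{8\cosh(\tau/2)}
\]
(see Lemma~\ref{lem:current}). The sign is the same at every noise level, so the current persists throughout the annealing.

In each high coordinate we place a row of rare components with periodically modulated weights. Once the chain wanders into a row, the current carries it to the far end and holds it there. Refining the mesh resolves some rows, but it also gives the chain more attempts to enter the others. Under \eqref{eq:stiff} the second effect wins. The posterior weights then pass the error on to the first coordinate.

\section{A Matching Dimension-Uniform KL Bound}\label{sec:pos}

\paragraph{Two Summability Conditions.}
The positive result holds for any law of $M$ and any mesh. All proofs for this section are in Appendix~\ref{app:pos}.

\begin{theorem}\label{thm:pos}
Assume $\cA<\infty$ and $\E V<\infty$, and set
\[
\omega_1:=\E\big[V\min\{1,hV\}\big],\qquad
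\omega_2:=\sum_{j\ge1}\frac{\gamma_j\E M_j^2}{\sigma_j^2}\min\Big\{1,\frac{r_jh}{T}\Big\}^2.
\]
Then
\[
\sup_{d\ge1}\KL\big(\rho_\star^d\,\|\,\Law(Y_T^d)\big)\le\frac{\cA}{8T}+50\,T(\omega_1+\omega_2).
\]
For fixed $T$, the second term tends to zero with $h$, so ELP is uniformly consistent. For a fixed $d$, the bound also holds with all sums restricted to $j\le d$.
\end{theorem}

Under the hypotheses of \cite[Theorem 4.1]{disc}, the right-hand side is at most $\cA/(8T)+O((1+T)h)$; see Appendix~\ref{app:compare}. This lowers the step count for accuracy $\varepsilon$ from $O(\varepsilon^{-4})$ to $O(\varepsilon^{-3})$. Theorem~\ref{thm:pos} also covers non-diagonal component covariances above a common diagonal envelope, which is part of an extension suggested in \cite{disc}.

If $\cA<\infty$, the last sentence of the theorem shows that the target of Theorem~\ref{thm:neg} is sampled correctly in each fixed dimension. The limits $h\to0$ and $d\to\infty$ therefore do not commute.

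\paragraph{The Damping Threshold.}
For power laws, the two theorems leave only the critical exponent undecided.

\begin{proposition}\label{prop:power}
Let $\sigma_j\asymp j^{-a}$, $\lambda_j\asymp j^{-b}$ and $\gamma_j\asymp j^{-c}$ with $b\ge a>1$. Assume $\cA<\infty$, that is, $c<2b-a-1$. If $c>a+1-p$, then ELP is uniformly consistent for every target in $\mathcal M_p$. If $c<a+1-p$, then the conclusions of Theorem~\ref{thm:neg} hold for some target in $\mathcal M_p$.
\end{proposition}

Take $a=b=6$, as in the examples of \cite{disc}, and $2<p<3$. The choice $\gamma_j=\lambda_j^{2/3}=j^{-4}$ fails on $\mathcal M_p$, whereas every $c\in(7-p,5)$ succeeds. That design rule therefore does not extend to means spread over infinitely many coordinates. At $p=2$ the window $(7-p,5)$ closes. The next statement shows that leaving the family of power laws does not reopen it.

\begin{proposition}\label{prop:empty}
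Assume $\lambda_j\asymp\sigma_j$.
\begin{enumerate}
\item[(i)] If $p>2$, the choice $\gamma_j=\sigma_jj^{p/2}$ has $\cA<\infty$ and makes ELP uniformly consistent on all of $\mathcal M_p$.
\item[(ii)] If $1<p<2$, the conclusions of Theorem~\ref{thm:neg} hold, with a single target, for every diagonal preconditioner with $\cA<\infty$.
\item[(iii)] If $1<p<3/2$, then for that target, every diagonal preconditioner and every $T>0$,
\[
\lim_{N\to\infty}\ \sup_{d\ge1}\TV\big(\rho_\star^d,\Law(Y_T^d)\big)=1\qquad\text{on uniform meshes.}
\]
\end{enumerate}
\end{proposition}

\paragraph{Optimality of the Rate.}
For $\alpha\in(0,1]$, let $\mathcal E_\alpha(T,N)$ be the supremum of $\KL(\rho_\star^d\,\|\,\Law(Y_T^d))$ on the uniform mesh, taken over all $d$ and all $d$-dimensional problems with $\lambda_j\le\sigma_j$, $\cA\le1$ and $\E V^{1+\alpha}\le1$.

\begin{theorem}\label{thm:rate}
There are universal constants $c_1,c_2>0$ such that, for $T\ge1$, $N\ge2$ and $h=T/N$,
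\[
c_1\Big(\frac1T+\frac{\min\{1,Th^\alpha\}}{(\log N)^{10}}\Big)\le\mathcal E_\alpha(T,N)\le c_2\Big(\frac1T+Th^\alpha\Big).
\]
The lower bound already holds for finite mixtures in dimension one. Consequently, the least $N$ for which some $T\geq1$ achieves $\mathcal E_\alpha(T,N)\le\varepsilon$ is $\varepsilon^{-1-2/\alpha}$, up to powers of $\log(1/\varepsilon)$.
\end{theorem}

\section{Discussion and Future Work}

Exact integration of the linear part removes the stability constraint of Euler--Maruyama, but a nonlinear constraint on the preconditioner remains. On the power-law scale, that constraint is the convergence of $\sum_iw_i\sum_j\gamma_jm_{ij}^2/\sigma_j^2$. The trade-off between annealing and damping proposed in \cite{disc} is thus a real feature of ELP, and for some targets of finite relative entropy the two requirements cannot both be met.

The results have several limits. The lower bounds concern uniform meshes, and a strongly graded mesh might release the chain from its traps. Theorem~\ref{thm:neg} uses infinitely many components. Its current is weak, so it is an asymptotic statement and does not predict failure at moderate $d$. Theorem~\ref{thm:rate} is sharp over moment classes; it does not exclude faster rates when $V$ is bounded almost surely by a fixed constant. We have not settled the critical case $c=a+1-p$, nor whether a preconditioner with $\cA=\infty$ can succeed on $\mathcal M_p$ for $3/2\le p\le2$.

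\appendix

\section{Proofs of Section~\ref{sec:neg}}\label{app:neg}

We first compute the current and build a one-dimensional prior that carries it. We then prove a trapping estimate for a group of coordinates, and finally assemble the mixture.

Fix $\bar r\ge\sup_jr_j$ and put $\tau_*:=1/(1+\bar r)$. In the first three subsections, the constants $c,c',c_0$, the constants in $O(\cdot)$ and the meaning of ``$R$ large'' depend only on $\bar r$. The letter $\xi$ denotes a standard Gaussian variable.

\subsection{The Spurious Current}

For $\epsilon\in(0,1/4]$, let
\[
f(m):=1+\epsilon(\sin m-\sin2m),\qquad f_\tau:=f*\cN(0,\tau),\qquad \beta_\tau:=\tau f_\tau'/f_\tau .
\]
Then $f$ and $f_\tau$ take values in $[1/2,3/2]$, and $|\beta_\tau|\le3/2$ for $\tau\le1$.

\begin{lemma}\label{lem:current}
There exist $\epsilon\in(0,1/4]$, $c_0\in(0,1]$ and smooth functions $u_\tau:\R\to\R$ such that, for all $z\in\R$ and $\tau,\tilde\tau\in[\tau_*,1]$,
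\begin{equation}\label{eq:ureg}
|u_\tau(z)-z|\le1,\qquad \tfrac12\le u_\tau'(z)\le2,\qquad |u_\tau(z)-u_{\tilde\tau}(z)|\le|\tau-\tilde\tau|,
\end{equation}
and
\begin{equation}\label{eq:udrift}
\E\,u_\tau\big(z+\beta_\tau(z)+\sqrt\tau\,\xi\big)\ge u_\tau(z)+c_0 .
\end{equation}
\end{lemma}

\begin{proof}
We work with $2\pi$-periodic functions, write $\langle\cdot\rangle$ for the average over a period, and drop the index $\tau$. Convolution with $\cN(0,\tau)$ is the Fourier multiplier $Q_k=e^{-\tau k^2/2}$. Let $U$ be the multiplier equal to $(1-Q_k)^{-1}$ for $k\ne0$ and to $0$ for $k=0$, and let $A:=QU$. These multipliers and their $\tau$-derivatives are bounded uniformly in $k$ and $\tau\in[\tau_*,1]$. Define
\[
S_1:=\beta,\qquad S_2:=\beta\,AS_1',\qquad S_3:=\beta\,AS_2'+\tfrac12\beta^2AS_1'',\qquad S:=S_1+S_2+S_3,
\]
and $u(z):=z+US(z)$. In each periodic Sobolev norm, $S_i$ and $\partial_\tau S_i$ are $O(\epsilon^i)$. This gives \eqref{eq:ureg} for small $\epsilon$.

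Since $US=AS+S-\langle S\rangle$, Taylor's formula gives, uniformly in $z$ and $\tau$,
\begin{align*}
\E\,u(z+\beta+\sqrt\tau\,\xi)-u(z)
&=\beta-S+\langle S\rangle+\big[AS(z+\beta)-AS(z)\big]\\
&=\beta-S+\langle S\rangle+S_2+S_3+O(\epsilon^4)
=\langle S\rangle+O(\epsilon^4).
\end{align*}
We have $\langle S_1\rangle=0$ because $\beta=\tau(\log f_\tau)'$. The operator $A\partial_z$ is antisymmetric, so $\langle S_2\rangle=0$ and
\[
\langle S_3\rangle=-\langle\beta(A\beta')^2\rangle+\tfrac12\langle\beta^2A\beta''\rangle .
\]
Now $\beta=x\cos z+y\cos2z+O(\epsilon^2)$, with $x=\epsilon\tau e^{-\tau/2}$ and $y=-2\epsilon\tau e^{-2\tau}$. Up to $O(\epsilon^4)$,
\[
\langle\beta(A\beta')^2\rangle=x^2y\big(A_1A_2-\tfrac14A_1^2\big),\qquad
\langle\beta^2A\beta''\rangle=-x^2y\big(\tfrac12A_1+A_2\big).
\]
With $s=e^{\tau/2}$ we have $A_1=(s-1)^{-1}$ and $A_2=(s^4-1)^{-1}$, so
\[
A_1+2A_2+4A_1A_2-A_1^2=\frac{s^4-s^3-s^2+s}{(s-1)(s^4-1)}=\frac{s}{1+s^2}=\frac1{2\cosh(\tau/2)}.
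\]
Therefore
\[
\langle S\rangle=-\frac{x^2y}{8\cosh(\tau/2)}+O(\epsilon^4)=\frac{\epsilon^3\tau^3e^{-3\tau}}{4\cosh(\tau/2)}+O(\epsilon^4).
\]
The coefficient of $\epsilon^3$ is bounded below on $[\tau_*,1]$. This proves \eqref{eq:udrift} for small $\epsilon$.
\end{proof}

\subsection{The Ratchet Prior}

Fix $\epsilon$ and $c_0$ as in Lemma~\ref{lem:current}. Choose $\theta\in(0,1]$ so small that
\begin{equation}\label{eq:theta}
\tfrac12\theta\,\E\big[25(1+|\xi|)^2e^{5(1+|\xi|)}\big]\le c_0/4 .
\end{equation}
A lattice spacing $\Delta\in(0,1]$ is fixed in the next lemma. Given $R\geq1$, put $P:=4R^2/\theta$. For $0<w\le1/(4P)$, define the probability measure
\[
\varpi_{R,w}:=(1-\bar w)\,\delta_0+w\Delta\sum_{m\in\Delta\mathbb Z\cap(0,P]}f(m)\,\delta_m ,
\]
where $\bar w\le2wP$ is the total mass of the nonzero atoms.

To allow for information from other coordinates, we multiply the weight of the atom at $0$ by a \emph{tilt} $\chi>0$. Let $\mu(z;\tau,\chi)$ be the resulting posterior mean, given an observation $z$ with $\cN(0,\tau)$ noise. We call the tilt \emph{admissible} if $\chi\le we^{R^2/2}/R^2$. The function $\mu$ takes values in $[0,P]$. It is nondecreasing in $z$, because its derivative is the posterior variance divided by $\tau$.

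\begin{lemma}\label{lem:post}
There is $\Delta$, depending only on $\bar r$, such that for $R$ large, $\tau\in[\tau_*,1]$ and admissible $\chi$:
\begin{enumerate}
\item[(a)] $|\mu(z;\tau,\chi)-z-\beta_\tau(z)|\le c_0/8$ for $R\le z\le P-R$;
\item[(b)] the posterior mass of the atom at $0$ is $O(R^{-2})$ for $z\ge R$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\mu-z=(G_1-z\zeta)/(G_0+\zeta)$, where
\[
G_i:=\Delta\sum_{m\in\Delta\mathbb Z\cap(0,P]}(m-z)^if(m)e^{-(z-m)^2/(2\tau)},\qquad
\zeta:=\frac{\chi(1-\bar w)}{w}\,e^{-z^2/(2\tau)} .
\]
For $z\ge R$, admissibility and $\tau\le1$ give $\zeta\le R^{-2}$ and $z\zeta\le R^{-1}$. For $z\in[R,P-R]$, extending the sums to all of $\Delta\mathbb Z$ changes them by $o(1)$ as $R\to\infty$, uniformly in $z$ and $\tau$. The extended sums are Riemann sums, so they are within $O(\Delta)$ of $\sqrt{2\pi\tau}f_\tau(z)$ and $\sqrt{2\pi\tau}\,\tau f_\tau'(z)$, respectively. Since $f_\tau\ge1/2$, part (a) follows by taking $\Delta$ small and then $R$ large.

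At $z=R$, the posterior mass of $0$ is $\zeta/(G_0+\zeta)=O(R^{-2})$. This mass decreases in $z$, because $0$ is the smallest atom. This proves (b).
\end{proof}

\subsection{The Trapping Estimate}

Take the uniform mesh, and let $\mathcal F_n$ be generated by the initial data and the noise up to $t_n$. We omit the superscript $d$ and set
\[
z_{n,j}:=\frac{Y_{t_n,j}}{\sqrt{b_{0,j}}},\qquad
\mu_{n,j}:=\frac{\widehat m_{t_n,j}(Y_{t_n})}{\sqrt{b_{0,j}}},\qquad
\tau_{n,j}:=\frac{b_{t_n,j}}{b_{0,j}}\in[\tau_*,1].
\]
Note that $\tau_{0,j}=1$ and $0\le\tau_{n,j}-\tau_{n+1,j}\le1/N$. Solving \eqref{eq:elp} gives
\begin{equation}\label{eq:rec}
z_{n+1,j}=\phi z_{n,j}+\psi\mu_{n,j}+s\,\xi_{n,j},
\end{equation}
where the $\xi_{n,j}$ are independent standard Gaussians, independent of $\mathcal F_n$. With $e(t):=\exp(-\int_t^{t_{n+1}}\gamma_j/b_{r,j}\,dr)$, the coefficients are
\[
\phi=e(t_n),\qquad
\psi=\int_{t_n}^{t_{n+1}}e'(t)\frac{b_{t,j}}{b_{t_n,j}}\,dt,\qquad
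s^2=\int_{t_n}^{t_{n+1}}(e^2)'(t)\frac{b_{t,j}}{b_{0,j}}\,dt .
\]
Hence
\begin{equation}\label{eq:coef}
\phi\le e^{-\tau_*g_jh},\qquad
\frac{\tau_{n+1,j}}{\tau_{n,j}}\le\frac{\psi}{1-\phi}\le1,\qquad
\tau_{n+1,j}\le\frac{s^2}{1-\phi^2}\le\tau_{n,j}.
\end{equation}

Write $Y_0$ as a copy of $M$ plus an independent vector $Y_0^0\sim\cN(0,B_0)$. Let $Y^0$ solve \eqref{eq:elp} from $Y^0_0$ with the posterior-mean term removed. Its coordinates are independent centered Gaussian processes. Induction using \eqref{eq:rec} and \eqref{eq:coef} shows that
\begin{equation}\label{eq:hull}
\operatorname{Var}(Y^0_{t_n,j})\le b_{0,j},\qquad
Y_{t_n,j}-Y^0_{t_n,j}\in\operatorname{conv}\big(\{0\}\cup\operatorname{supp}M_j\big).
\end{equation}

\begin{lemma}\label{lem:trap}
Let $R$ be large and $N\ge R^4$. Let $J\subset\{1,\dots,d\}$ satisfy $1\le|J|\le e^{R^2/2}$, and assume that $M_j/\sqrt{b_{0,j}}\sim\varpi_{R,w}$ and $g_jh\ge R$ for all $j\in J$. Assume also that, for each $n<N$, outside an $\mathcal F_n$-measurable event of probability at most $p_{\rm bad}$,
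\[
\mu_{n,j}=\mu(z_{n,j};\tau_{n,j},\chi_{n,j})\quad\text{with $\chi_{n,j}$ admissible, for all }j\in J.
\]
Then, for $n_0:=\lfloor N/R^2\rfloor\le n\le N$,
\[
\PP\Big(\max_{j\in J}z_{n,j}\le R\Big)\le
\exp\Big(-\frac{c\,N|J|e^{-R^2/2}}{R^4}\Big)+N\big(p_{\rm bad}+2e^{-3R^2}\big).
\]
\end{lemma}

\begin{proof}
Define
\[
L_\tau(z):=e^{-\theta(u_\tau(z)-u_\tau(R))},\qquad
F_n:=\min\Big\{1,\ \min_{j\in J}L_{\tau_{n,j}}(z_{n,j})\Big\}.
\]
Then $F_n=1$ exactly when $\max_{j\in J}z_{n,j}\le R$, so it suffices to bound $\E F_n$.

Let $\Omega_n\in\mathcal F_n$ be the event on which the assumption on $\mu_{n,j}$ holds and $|Y^0_{t_n,j}|\le R^2\sqrt{b_{0,j}}$ for all $j\in J$. By \eqref{eq:hull},
\[
\PP(\Omega_n^c)\le p_{\rm bad}+2|J|e^{-R^4/2}\le p_{\rm bad}+e^{-3R^2},
\]
and $|z_{n,j}|\le R^2+P$ on $\Omega_n$. By \eqref{eq:coef}, the quantities $\phi$, $1-\psi$ and $\tau_{n,j}-s^2$ are $O(R^{-4})$ for $j\in J$. On $\Omega_n$ we therefore have
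\begin{equation}\label{eq:approx}
z_{n+1,j}=\mu_{n,j}+s\,\xi_{n,j}+O(R^{-2}),\qquad j\in J.
\end{equation}
We condition on $\mathcal F_n$, work on $\Omega_n$, and distinguish three cases. When $F_n<1$, let $j$ be the first index attaining the minimum, so that $z_{n,j}>R$.

\emph{Case 1: $F_n<1$ and $z_{n,j}\le P-R$.} Write $L_{\tau_{n+1,j}}(z_{n+1,j})=F_ne^{-\theta D}$. By Lemma~\ref{lem:post}(a) and \eqref{eq:approx}, with $z=z_{n,j}$ and $\tau=\tau_{n,j}$,
\[
\big|z_{n+1,j}-z-\beta_\tau(z)-\sqrt\tau\,\xi_{n,j}\big|\le c_0/8+O(R^{-2})(1+|\xi_{n,j}|).
\]
For $R$ large, \eqref{eq:ureg} and \eqref{eq:udrift} then give
\[
\E[D\mid\mathcal F_n]\ge c_0-c_0/4-O(R^{-2})\ge c_0/2,\qquad |D|\le5(1+|\xi_{n,j}|).
\]
Using $e^{-x}\le1-x+\frac12x^2e^{|x|}$ and \eqref{eq:theta}, we get $\E[F_{n+1}\mid\mathcal F_n]\le(1-\theta c_0/4)F_n$.

\emph{Case 2: $F_n<1$ and $z_{n,j}>P-R$.} Monotonicity of $\mu$ and Lemma~\ref{lem:post}(a) give $\mu_{n,j}\ge P-R-2$. Hence $z_{n+1,j}\ge P-R-3-|\xi_{n,j}|$. Since $\theta P=4R^2$,
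\[
\E[F_{n+1}\mid\mathcal F_n]\le\E\,e^{-\theta(P-2R-5-|\xi|)}\le e^{-3R^2}.
\]

\emph{Case 3: $F_n=1$.} Trivially $F_{n+1}\le F_n$. Suppose in addition that $n<n_0$. Then $\tau_{n,j}\ge1-R^{-2}$, so $s\ge1-2R^{-2}$ for every $j\in J$. Since $\mu_{n,j}\ge0$, the event $\xi_{n,j}\ge R+4/R$ forces $z_{n+1,j}\ge R+1/R$, and hence $F_{n+1}\le e^{-\theta/(2R)}$. These $|J|$ events are independent, and each has probability at least $c'e^{-R^2/2}/R$. As $|J|e^{-R^2/2}\le1$, it follows that
\[
\E[F_{n+1}\mid\mathcal F_n]\le1-\kappa,\qquad \kappa:=2c\,|J|e^{-R^2/2}/R^2,
\]
for a suitable $c>0$.

For $R$ large we have $\kappa\le\theta c_0/4$, and the three cases give
\[
\E F_{n+1}\le(1-\kappa\one_{\{n<n_0\}})\,\E F_n+p_{\rm bad}+2e^{-3R^2}.
\]
Iterating, and using $n_0\ge N/(2R^2)$, proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:neg}}

\paragraph{Construction.}
For $K=2^\ell$, let $R=R_\ell>16$ and $w=w_\ell$ be given by
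\[
\tfrac12R^2-2R^{3/2}=p\log K,\qquad w:=K^{-p}e^{-R^{3/2}} .
\]
Then $R^2\sim2p\log K$ and $K^{-p}\ge e^{-R^2/2}=K^{-p-o(1)}$. A tilt is admissible when it is at most $e^{R^{3/2}}/R^2$.

Fix a large $\ell_0$. Let $(M_j)_{j\ge2}$ be independent, with $M_j=0$ for $j<2^{\ell_0}$ and
\[
M_j/\sqrt{\sigma_j+\lambda_j}\sim\varpi_{R_\ell,w_\ell},\qquad j\in I_\ell,\quad\ell\ge\ell_0 .
\]
Set $M_1:=m_\circ$ if $M_j\ne0$ for some $j\ge2$, and $M_1:=0$ otherwise. Since $e^{R^{3/2}}$ dominates every power of $P$, for $\ell_0$ large and $j\in I_\ell$ we have
\begin{equation}\label{eq:budget}
\PP(M_j\ne0)\le2wP\le j^{-p},\qquad \E M_j^2\le2(1+\bar r)\sigma_jwP^3\le\sigma_jj^{-p}.
\end{equation}
Enlarging $\ell_0$ gives $\PP(M\neq0)\le\delta$. By the Borel--Cantelli lemma, $M$ is almost surely finitely supported. Each coordinate takes finitely many values, so the law of $M$ is carried by a countable set. The target therefore belongs to $\mathcal M_p$. It does not depend on $\Gamma$, $T$ or $N$.

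\paragraph{Posterior Structure.}
Fix $y\in\R^d$. Given $y_2,\dots,y_d$ only, the posterior of $(M_j)_{j\ge2}$ is a product measure. Observing $y_1$ as well multiplies the weight of the all-zero configuration, relative to every other configuration, by
\[
\Lambda:=\exp\Big(\frac{m_\circ^2-2m_\circ y_1}{2b_{t,1}}\Big).
\]
For $2^{\ell_0}\le j\le d$, let $q_j$ be the probability, under the product posterior, that $M_k=0$ for all $k\ge2$ with $k\neq j$. The full posterior of $M_j$ is then its one-dimensional posterior with the tilt
\[
\chi_j=1-q_j+q_j\Lambda\le\max\{1,\Lambda\}.
\]
By \eqref{eq:hull}, $Y_{t_n,1}$ is within $|m_\circ|$ of a centered Gaussian of variance at most $\sigma_1+\lambda_1$. Hence, for large $\ell$, all tilts in $I_\ell$ at step $n$ are admissible outside an event of probability at most $p_{\rm bad}:=e^{-c_3R^3}$. Here $c_3>0$ depends only on $m_\circ$, $\sigma_1$ and $\lambda_1$.

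\paragraph{Proof of (i).}
Take $q$ from \eqref{eq:stiff} and fix $q'$ with $p-1<q'<\min\{p,q\}$. Given a large $N$, choose $K=2^\ell$ with
\[
K^{q'}\le N<(2K)^{q'},
\]
and let $J:=\{j\in I_\ell:g_j\ge K^q\}$. For $N$ large we have $2K\le N^{1/(p-1)}\le d$, $K/2\le|J|\le e^{R^2/2}$ and $N\ge R^4$. Moreover $g_jh\ge T_0K^q/N\ge R$ on $J$. Thus Lemma~\ref{lem:trap} applies. Since
\[
N|J|e^{-R^2/2}R^{-4}\ge K^{q'+1-p-o(1)}\to\infty,\qquad N(p_{\rm bad}+2e^{-3R^2})\to0,
\]
we obtain, uniformly in $T$ and $d$,
\begin{equation}\label{eq:trapped}
\max_{n_0\le n\le N}\PP\Big(\max_{j\in J}z_{n,j}\le R\Big)\to0 .
\end{equation}
So the set $\{y:\max_{j\in J}y_j/\sqrt{b_{0,j}}>R\}$ has probability tending to one under $\Law(Y^d_T)$. By \eqref{eq:budget}, its probability under $\rho_\star^d$ is at most $K(K^{-p}+e^{-R^2/2})\le2K^{1-p}$, which tends to zero. This proves (i).

\paragraph{Proof of (ii).}
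Let $k(t):=\frac{\gamma_1}{b_{t,1}}\exp(-\int_t^T\gamma_1/b_{r,1}\,dr)$. Subtracting the two linear equations gives
\begin{equation}\label{eq:duhamel}
Y_{T,1}-\widetilde X_T=\sum_{n<N}\int_{t_n}^{t_{n+1}}k(t)\Big(\frac{b_{t,1}}{b_{t_n,1}}\,\widehat m_{t_n,1}(Y_{t_n})-m_\circ\Big)dt .
\end{equation}
The bracket has modulus at most $|m_\circ|$. The function $k$ is increasing and has integral at most one, so the steps $n<n_0$ contribute at most $|m_\circ|/R^2$.

Now let $n\ge n_0$. By \eqref{eq:trapped}, with probability $1-o(1)$ some $j\in J$ has $z_{n,j}>R$ and an admissible tilt. By Lemma~\ref{lem:post}(b), the posterior probability that $M_j\ne0$ is then $1-O(R^{-2})$, and $M_j\neq0$ implies $M_1=m_\circ$. Also $b_{t,1}/b_{t_n,1}=1-O(1/N)$. Hence the bracket tends to zero in $L^1$, uniformly in $n\ge n_0$, $T$ and $d$. This proves (ii). \qed

\section{Proofs of Section~\ref{sec:pos}}\label{app:pos}

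\subsection{Proof of Theorem~\ref{thm:pos}}

We use two standard facts on an interval $[t_n,t_{n+1}]$.
\begin{itemize}
\item \emph{Filtering equation} (\cite{fkk}; \cite[Chapter 8]{ls}). Let $W$ be a Brownian motion for a filtration $(\mathcal G_t)$, and let $dO=\mathsf h_t\,dt+dW$ with $\mathsf h$ progressive and $\E\int|\mathsf h_t|^2dt<\infty$. Let $\pi_t$ denote conditional expectation given a $\mathcal G_{t_n}$-measurable random vector and the increments of $O$ on $[t_n,t]$. Then $dI=dO-\pi_t(\mathsf h_t)\,dt$ defines a Brownian motion for this observation filtration. For bounded $\mathcal G_{t_n}$-measurable $\varphi$, one has $d\pi_t(\varphi)=\Cov_t(\varphi,\mathsf h_t)\,dI$, where $\Cov_t$ is the covariance under $\pi_t$.
\item \emph{Entropy bound} (due to F\"ollmer; see \cite{lehec}). If $I$ is a Brownian motion and $\mathsf u$ is progressive for the same filtration, then the relative entropy of the law of $I+\int\mathsf u\,dt$ with respect to Wiener measure is at most $\frac12\E\int|\mathsf u_t|^2dt$.
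\end{itemize}

\paragraph{The Reference Process.}
Fix $d$ and omit it from the notation. Let $Z$ be independent of $M$ and solve
\[
dZ_t=-\Big(\Gamma+\frac{C}{2T}\Big)B_t^{-1}Z_t\,dt+\sqrt{2\Gamma}\,dW_t,\qquad Z_0\sim\cN(0,B_0).
\]
Its covariance equation is solved by $B_t$, so $X_t:=M+Z_t$ has law $\rho_t$. With
\[
v_t:=\Gamma^{1/2}B_t^{-1}M,\qquad \eta_t:=-\frac1{2T}\Gamma^{-1/2}CB_t^{-1}Z_t,
\]
we have
\[
dX_t=-\Gamma B_t^{-1}X_t\,dt+\sqrt{2\Gamma}\,dO_t,\qquad dO_t=\tfrac1{\sqrt2}(v_t+\eta_t)\,dt+dW_t .
\]
Write $\|\cdot\|$ for the $L^2(\PP)$ norm, and put $v:=v_T$ and $\mathsf a:=\sqrt{\cA}/(2T)$. Then $\|\eta_t\|\le\mathsf a$ and $|v|^2\le V$. Moreover $v_t=\Sigma B_t^{-1}v$, where $\Sigma B_t^{-1}$ is a deterministic contraction.

\paragraph{One-Step Comparison.}
For $t\in[t_n,t_{n+1}]$, let $\pi_t$ be conditional expectation given $(X_r)_{t_n\le r\le t}$, or equivalently given $X_{t_n}$ and the increments of $O$. Then $dO=2^{-1/2}\pi_t(v_t+\eta_t)\,dt+dI$. An ELP step from $X_{t_n}$ solves the same linear equation as $X$, driven instead by a Brownian motion with the constant drift $2^{-1/2}\pi_{t_n}(v_{t_n})$.

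Apply the entropy bound conditionally on $X_{t_n}$, after subtracting this constant drift. The chain rule and data processing then give
\begin{equation}\label{eq:chain}
\KL(\rho_{t_{n+1}}\|\Law(Y_{t_{n+1}}))\le\KL(\rho_{t_n}\|\Law(Y_{t_n}))+\frac14\int_{t_n}^{t_{n+1}}\|\mathsf e_t\|^2dt,
\end{equation}
where
\[
\mathsf e_t:=\pi_t(\eta_t)+(\pi_t-\pi_{t_n})(v_t)+\pi_{t_n}(v_t-v_{t_n}).
\]
The first term has norm at most $\mathsf a$. The third has norm at most $\sqrt{\omega_2}$, because
\[
0\le\sigma_j\big(b_{t,j}^{-1}-b_{t_n,j}^{-1}\big)\le\min\{1,r_jh/T\}.
\]
The second has norm at most $\|(\pi_t-\pi_{t_n})(v)\|$, which we now estimate.

\paragraph{The Martingale Increment.}
Let $V_0:=1/(24h)$, $v':=v\one_{\{V\le V_0\}}$ and $v'':=v-v'$. Since $\pi_t-\pi_{t_n}$ is an orthogonal projection,
\[
\|(\pi_t-\pi_{t_n})(v'')\|^2\le\E[V\one_{\{V>V_0\}}]\le24\,\omega_1 .
\]
For the bounded vector $v'$, the filtering equation and It\^o's isometry give
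\[
\|(\pi_t-\pi_{t_n})(v')\|^2=\frac12\int_{t_n}^t\E\big|\Cov_r\big(v',\ \Sigma B_r^{-1}v'+\Sigma B_r^{-1}v''+\eta_r\big)\big|_{\rm HS}^2\,dr .
\]
Apply the inequality $|\Cov_r(v',\varphi)|_{\rm HS}^2\le\pi_r(|v'|^2)\,\pi_r(|\varphi|^2)$ to each of the three summands. Use Jensen's inequality for the first, and $|v'|^2\le V_0$ for the other two. This yields
\[
\|(\pi_t-\pi_{t_n})(v')\|^2\le\frac{3h}2\Big(\E[V^2\one_{\{V\le V_0\}}]+V_0\,\E[V\one_{\{V>V_0\}}]+V_0\mathsf a^2\Big)
\le\frac32\omega_1+\frac{\mathsf a^2}{16}.
\]

\paragraph{Conclusion.}
Altogether, $\|\mathsf e_t\|\le\frac54\mathsf a+6.13\sqrt{\omega_1}+\sqrt{\omega_2}$. By $(x+y)^2\le\frac54x^2+5y^2$ and the Cauchy--Schwarz inequality,
\[
\|\mathsf e_t\|^2\le2\mathsf a^2+200(\omega_1+\omega_2).
\]
Summing \eqref{eq:chain} over $n$ proves the bound. The argument is unchanged if the sums defining $\cA$, $V$ and $\omega_2$ stop at $d$. Finally, $\omega_1$ and $\omega_2$ tend to zero with $h$ by dominated convergence. \qed

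\subsection{Comparison with the Earlier Hypotheses}\label{app:compare}

In the setting of \cite{disc}, the components have diagonal variances $\sigma_{ij}$. Put $\sigma_j=\inf_i\sigma_{ij}$, $a_j:=\sup_i(\sigma_{ij}-\sigma_j)/\sigma_j^2$ and $\overline m_j:=\sup_i|m_{ij}|$. The hypotheses of \cite[Theorem 4.1]{disc} bound $\cA$ and the series
\[
\sum_j\gamma_j,\qquad\sum_j\gamma_j\Big(a_j^2+\frac{\overline m_j^2}{\sigma_j^2}\Big),\qquad
\sum_j\frac{\gamma_j^2\lambda_j}{\sigma_j^2},\qquad\sum_ja_j^2\lambda_j,\qquad
\sum_j\frac{\gamma_j\lambda_j^2\overline m_j^2}{\sigma_j^4}.
\]
Let $\nu_j:=\gamma_j(a_j+\overline m_j^2/\sigma_j^2)$. By Cauchy--Schwarz, the first two series bound $\sum_j\nu_j$, and the last four bound $\sum_jr_j\nu_j$.

Given the component, $\sqrt{\gamma_j}M_j/\sigma_j$ is Gaussian with second moment at most $\nu_j$. Hence $\E V^2\le3(\sum_j\nu_j)^2$ by Minkowski's inequality. Therefore
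\[
T(\omega_1+\omega_2)\le3Th\Big(\sum_j\nu_j\Big)^2+h\sum_jr_j\nu_j=O\big((1+T)h\big).
\]

\subsection{Proofs of Propositions~\ref{prop:power} and~\ref{prop:empty}}

We need a lower bound on the annealing lag of the Gaussian part $Y^0$, in the spirit of \cite[Appendix A.1]{disc}. The excess $x(t):=\operatorname{Var}(Y^0_{t,j})-b_{t,j}$ solves $x'=-2\gamma_jx/b_{t,j}+\lambda_j/T$ with $x(0)=0$. Thus $x\ge0$ and $x'\ge-2g_jx+\lambda_j/T$. Since $(1-e^{-y})/y\ge1/(1+y)$ for $y>0$,
\begin{equation}\label{eq:lag}
\operatorname{Var}(Y^0_{T,j})\ge\sigma_j\Big(1+\frac{r_j}{1+2g_jT}\Big).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:power}]
On $\mathcal M_p$ we have $\E V\lesssim\sum_jj^{a-c-p}$. This is finite when $c>a+1-p$, and Theorem~\ref{thm:pos} applies. When $c<a+1-p$, condition \eqref{eq:stiff} holds with any $q\in(p-1,a-c)$. Since $b\ge a$, we have $\sup_jr_j<\infty$, and Theorem~\ref{thm:neg} applies.
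\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:empty}]
(i) Both $\cA$ and $\E V$ are at most a constant times $\sum_jj^{-p/2}$, so Theorem~\ref{thm:pos} applies.

(ii) Here $\cA<\infty$ means $\sum_j1/g_j<\infty$. With $K=2^\ell$,
\[
\#\{j\in I_\ell:g_j<K\}\le K\sum_{j\in I_\ell}\frac1{g_j}=o(K).
\]
Hence \eqref{eq:stiff} holds with $q=1>p-1$.

(iii) Fix $q\in(p-1,1/2)$. If \eqref{eq:stiff} holds with this $q$, we apply Theorem~\ref{thm:neg}. Otherwise, for infinitely many $K=2^\ell$, the set $J':=\{j\in I_\ell:g_j<K^q\}$ has at least $K/2$ elements. Fix $N$ and let $p_0:=\PP(\xi>1)$. By \eqref{eq:lag}, there is $c'>0$, independent of $\ell$, such that
\[
\PP(Y^0_{T,j}>\sqrt{\sigma_j})\ge p_0+2c'K^{-q},\qquad j\in J'.
\]
Since $M_j\ge0$, \eqref{eq:hull} gives $Y_{T,j}\ge Y^0_{T,j}$.

In dimension $d=2K$, consider the set of $y$ for which the fraction of $j\in J'$ with $y_j>\sqrt{\sigma_j}$ exceeds $p_0+c'K^{-q}$. The $Y^0_{T,j}$ are independent and $K^{1-2q}\to\infty$. By Hoeffding's inequality, this set has probability tending to one under $\Law(Y_T^d)$. Under the target, $M$ vanishes on $I_\ell$ outside an event of probability at most $K^{1-p}$, and Hoeffding's inequality shows that the set has probability tending to zero. Thus $\sup_d\TV=1$ for every $N$ in this case.
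\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

\paragraph{Upper Bound.}
We have $\omega_1\le h^\alpha\,\E V^{1+\alpha}\le h^\alpha$. Since $h\le T$ and $T\ge1$, we also have $\omega_2\le(h/T)^2\,\E V\le h^\alpha$. Theorem~\ref{thm:pos} gives the claim.

For the lower bound it suffices to produce each term separately. All the examples have $d=1$ and $\sigma_1=1$, and we take $\bar r=1$. Below, $\gtrsim$ and $\lesssim$ hide universal constants.

\paragraph{The Annealing Term.}
Take $M=0$, $\lambda_1=T^{-1/2}$ and $\gamma_1=1/T$, so that $\cA=1$. By \eqref{eq:lag}, the output is $\cN(0,1+x)$ with $x\ge1/(3\sqrt T)$. Its KL error is
\[
\int_0^x\frac{u\,du}{2(1+u)^2}\ge\frac1{144\,T}.
\]

\paragraph{The Discretization Term for Large $N$.}
Let $y:=\min\{h^{1+\alpha},1/N\}$. Since $h\ge1/N$, we have $N^{-2}\le y\le N^{-1}$. Also $Ny=\min\{1,Th^\alpha\}$. Let $R$ be the larger solution of $R^{15}e^{-R^2/2}=y$, so that $R^2\asymp\log N$. Set
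\[
\gamma_1:=R/h,\qquad\lambda_1:=\min\{1,\sqrt{\gamma_1}\},\qquad w:=R^2e^{-R^2/2},\qquad M/\sqrt{b_{0,1}}\sim\varpi_{R,w}.
\]
Then $\cA\le1$, $V\le2\gamma_1P^2\lesssim R^5/h$, and $\PP(V\ne0)\le2wP\lesssim R^4e^{-R^2/2}$. Hence
\[
\E V^{1+\alpha}\lesssim R^{14}e^{-R^2/2}h^{-1-\alpha}\le1/R,
\]
and the example belongs to the class once $N$ exceeds a universal constant.

The tilt $\chi=1$ is admissible, so Lemma~\ref{lem:trap} applies with $J=\{1\}$ and $p_{\rm bad}=0$. It gives
\[
p_{\rm out}:=\PP(z_{N,1}>R)\ge1-e^{-cNy/R^{19}}-2Ne^{-3R^2}\gtrsim\frac{Ny}{R^{19}} .
\]
Under the target, the same event has probability $p_\star\le2wP+e^{-R^2/2}\lesssim y/R^{11}$. For large $N$ we thus have $p_\star\le p_{\rm out}/4$. Relative entropy dominates the squared Hellinger distance, so
\[
\KL\big(\rho_\star^1\,\|\,\Law(Y^1_T)\big)\ge(\sqrt{p_{\rm out}}-\sqrt{p_\star})^2\ge\frac{p_{\rm out}}4\gtrsim\frac{\min\{1,Th^\alpha\}}{(\log N)^{10}} .
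\]

\paragraph{The Discretization Term for Bounded $N$.}
Take $\lambda_1=\gamma_1=1$ and $M=1$, so that $\cA=V=1$. The output is Gaussian with variance at most $2$. The computation behind \eqref{eq:duhamel} gives
\[
1-\E Y_{T,1}=\sum_{n<N}\int_{t_n}^{t_{n+1}}k(t)\Big(1-\frac{b_{t,1}}{b_{t_n,1}}\Big)dt .
\]
The integrand is nonnegative. For $t\ge T-1/(2N)$, we have $k(t)\ge e^{-1/2}/2$ and $1-b_{t,1}/b_{t_{N-1},1}\ge1/(4N)$. The bias of the mean is therefore $\gtrsim N^{-2}$, and the KL error is $\gtrsim N^{-4}$. This covers the finitely many remaining values of $N$.

\paragraph{Step Complexity.}
Choosing $T\asymp1/\varepsilon$ and $h\asymp\varepsilon^{2/\alpha}$ in the upper bound gives $N=O(\varepsilon^{-1-2/\alpha})$. Conversely, $\mathcal E_\alpha(T,N)\le\varepsilon$ forces $T\gtrsim1/\varepsilon$ and $\min\{1,Th^\alpha\}\lesssim\varepsilon(\log N)^{10}$. If $Th^\alpha\ge1$, then $N$ is superpolynomial in $1/\varepsilon$. Otherwise $h^\alpha\lesssim\varepsilon^2(\log N)^{10}$. In that case $N=T/h$ is at least a constant, depending on $\alpha$, times $\varepsilon^{-1-2/\alpha}(\log N)^{-10/\alpha}$. \qed

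\end{document}
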